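# Convergence of the Durand–Kerner Method under a Degree-Free Gamma Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Durand–Kerner method is Newton's method for the equations that express the coefficients of a polynomial through its $n$ roots. At every vector with distinct coordinates we construct a norm in which these equations satisfy Wang's gamma condition with $\gamma=1$, for all $n$. This gives semilocal and local convergence tests with absolute constants, in which the contributions of different roots may cancel. For real polynomials and real starting vectors, no other norm lowers $\alpha=\beta\gamma$ by more than an absolute factor.

We then apply Durand–Kerner steps along a randomized linear homotopy from the roots of unity. In exact arithmetic this factors every polynomial of degree $n$, with relative backward error $\varepsilon$ on the unit circle, in an expected number of $O\big((L+\sqrt{nL})\sqrt{\log n}\big)$ steps, where $L=\log(2/\varepsilon)$. The factor $\sqrt n$ cannot be lowered for this continuation method.

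**AMS Subject Classification Codes:** 65H04, 65H10, 65H20, 65Y20.

**Key Words:** *Newton's method, Durand–Kerner method, gamma condition, local/semilocal convergence, point estimate, continuation.*

## 1. Introduction

Let $F$ be a twice continuously differentiable operator between Banach spaces. A point estimate is a test, made at the starting point $x_0$, which guarantees convergence of Newton's method

$$(1.1)\quad x_{k+1}=x_k-F'(x_k)^{-1}F(x_k)\quad(k\ge0).$$

Smale's test [15] for analytic $F$ uses a number $\gamma$ such that $\|F'(x_0)^{-1}F^{(k)}(x_0)\|\le k!\,\gamma^{k-1}$ for all $k\ge2$. Wang and Han [20] found its best constant. Wang [17], [18] then showed that the following consequence of Smale's hypothesis is enough.

**Definition 1.1.** The operator $F$ satisfies the *gamma condition* at $x_0$, with constant $\gamma>0$, if $F'(x_0)$ is invertible and

$$(1.2)\quad \|F'(x_0)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}\quad\text{for }\|x-x_0\|<\frac1\gamma .$$

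Rescaling the norm reduces the theory to $\gamma=1$, and we quote it in that form.

**Theorem 1.2** [18], [20]. *Assume (1.2) with $\gamma=1$, and $\|F'(x_0)^{-1}F(x_0)\|\le\beta\le3-2\sqrt2$. Let $\{s_k\}$ be the Newton sequence of $\beta-s+s^2/(1-s)$ with $s_0=0$, and put*

$$\Delta=(1+\beta)^2-8\beta,\qquad s^*=\frac{1+\beta-\sqrt\Delta}{4},\qquad\lambda=\frac{1-\beta-\sqrt\Delta}{1-\beta+\sqrt\Delta}.$$

*Then (1.1) is well defined and converges to a zero $x^*$ of $F$, with*

$$(1.3)\quad \|x_{k+1}-x_k\|\le s_{k+1}-s_k,\qquad\|x_k-x^*\|\le\lambda^{2^k-1}s^*.$$

Argyros [1] studied a refinement of this theorem with a second, centered constant. He motivates the gamma condition by an objection to Smale's hypothesis, for which he refers to [16]: it fits badly the operator behind the Durand–Kerner method. That operator is our subject.

Let $p$ be a monic complex polynomial of degree $n\ge2$. For $z\in\mathbf C^n$ set

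$$(1.4)\quad q_z(x)=\prod_{j=1}^n(x-z_j),\qquad F(z)=p-q_z .$$

Thus $F$ takes values in the polynomials of degree less than $n$. Suppose the coordinates of $z$, which we call *nodes*, are distinct. Then

$$(1.5)\quad F'(z)e=q_z(x)\sum_j\frac{e_j}{x-z_j},\qquad F'(z)^{-1}r=\Big(\frac{r(z_j)}{q_z'(z_j)}\Big)_j .$$

As Kerner [4] observed, (1.1) becomes the Durand–Kerner (or Weierstrass) method

$$(1.6)\quad z^{(k+1)}=z^{(k)}-W(p,z^{(k)}),\qquad W_j(p,z)=\frac{p(z_j)}{\prod_{l\ne j}(z_j-z_l)}.$$

Point estimates for (1.6) have a long literature; see [2], [8], [10], [11], [16]. Write $d_j=\min_{l\ne j}|z_j-z_l|$. A typical test asks that $|W_j|\le\min_l d_l/(2n)$ for all $j$ [2]. Proinov's tests [10], [11] bound an $\ell^m$ norm of $(W_j/d_j)$. By Hölder's inequality, each of these forces

$$(1.7)\quad \sum_j|W_j|/d_j=O(1),$$

so the average relative correction must be $O(1/n)$. The classical local radius [3] has the same factor $1/n$. Without an initial condition, (1.6) can fail on open sets of polynomials and starting vectors [12].

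We show that the dependence on $n$ disappears when the norm is chosen properly. The results are:

- (a) The operator (1.4) satisfies the gamma condition with $\gamma=1$ in a norm attached to the nodes (Theorem 2.4). In particular, (1.6) converges quadratically if, for every $i$,

$$(1.8)\quad \Big|\sum_{j\ne i}\frac{W_j}{z_i-z_j}\Big|\le\frac1{50},\qquad\Big(\sum_{j\ne i}\Big|\frac{W_j}{z_i-z_j}\Big|^2\Big)^{1/2}\le\frac1{50}.$$

- (b) Neither inequality in (1.8) can be omitted, and the exponent $2$ cannot be raised, whatever the constant. For real data the norm is optimal up to an absolute factor (Propositions 2.7 and 2.8).
- (c) If the roots have separation $d$, the method tolerates independent mean-zero starting errors of size $d/(600\log n)$ with high probability (Corollary 3.2).
- (d) With a randomized continuation, every polynomial is factored to relative backward error $\varepsilon$ in an expected $O\big((L+\sqrt{nL})\sqrt{\log n}\big)$ exact steps (1.6), where $L=\log(2/\varepsilon)$ (Theorem 4.4).

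Both left sides in (1.8) are at most the sum in (1.7), and they can be smaller by a factor of order $n$ (Example 2.9). For small $n$ the earlier tests have better numerical constants.

Several ingredients of (d) are known. Continuation was combined with the Weierstrass method in [13], and the random complex phase is the usual device of [6]. Control of step lengths by critical values and univalent functions goes back to Smale [14]. Kim and Sutherland [5] used it to factor polynomials by path lifting, with a number of steps linear in $n+L$. We know of no earlier bound on the number of Durand–Kerner steps that covers all polynomials and is sublinear in $n$.

Below, $C$ and the constants implied by $O(\cdot)$ are absolute. For a polynomial $r$, we write $\|r\|_\infty=\max_{|x|=1}|r(x)|$.

## 2. Semilocal Convergence Analysis of the Durand–Kerner Method

For a complex vector $u$ of any length, put

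$$[u]=\max\Big\{\Big|\sum_ju_j\Big|,\ \Big(\sum_j|u_j|^2\Big)^{1/2}\Big\},\qquad\Pi(u)=\prod_j(1-u_j).$$

**Definition 2.1.** Let $z$ have distinct nodes. A closed set $\Omega\subset\mathbf C$ is *admissible* for $z$ if it contains no node and, for each $i$, contains a circle centered at $z_i$ of radius less than $d_i$. For $e\in\mathbf C^n$ write

$$e^x=\Big(\frac{e_j}{x-z_j}\Big)_{j},\qquad e^{(i)}=\Big(\frac{e_j}{z_i-z_j}\Big)_{j\ne i},$$

and define the norms

$$(2.1)\quad \|e\|_\Omega=\sup_{x\in\Omega}[e^x],\qquad |e|_z=\max_i\,[e^{(i)}].$$

Thus $|e|_z=\max\{S(e),Q(e)\}$, where

$$S(e)=\max_i\Big|\sum_{j\ne i}\frac{e_j}{z_i-z_j}\Big|,\qquad Q(e)=\max_i\Big(\sum_{j\ne i}\Big|\frac{e_j}{z_i-z_j}\Big|^2\Big)^{1/2}.$$

**Lemma 2.2.** *If $\Omega$ is admissible for $z$, then $|e|_z\le\|e\|_\Omega$.*

**Proof.** Average over the circle in $\Omega$ centered at $z_i$. The mean of $\sum_je_j/(x-z_j)$ is $\sum_{j\ne i}e_j/(z_i-z_j)$. The function $\sum_{j\ne i}|e_j/(x-z_j)|^2$ is subharmonic inside the circle, so its mean is at least its value at $z_i$. ■

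The next lemma separates the linear term of $\log\Pi$ from the others, as one does for regularized determinants.

**Lemma 2.3.** *Let $[u]\le t<1$, $[v]\le1$ and $[w]\le1$. Put $\tilde v_j=v_j/(1-u_j)$. Then*

$$(2.2)\quad [\tilde v]\le\frac1{1-t},$$

$$(2.3)\quad |\Pi(u)|\le\frac1{1-t},\qquad|\Pi'(u)v|\le\frac1{(1-t)^2},\qquad|\Pi''(u)(v,w)|\le\frac2{(1-t)^3}.$$

**Proof.** Since $|u_j|\le t$, the Euclidean norm of $\tilde v$ is at most $1/(1-t)$. From $\tilde v_j=v_j+u_j\tilde v_j$ and the Cauchy–Schwarz inequality we get $|\sum\tilde v_j|\le1+t/(1-t)$. This proves (2.2).

For $k\ge2$ we have $\sum_j|u_j|^k\le t^k$. Hence

$$\Big|\sum_j\log(1-u_j)\Big|\le t+\sum_{k\ge2}\frac{t^k}k=\log\frac1{1-t},$$

which is the first bound in (2.3). The other two follow from (2.2) and the formulas

$$\Pi'(u)v=-\Pi(u)\sum\tilde v_j,\qquad\Pi''(u)(v,w)=\Pi(u)\Big(\sum\tilde v_j\sum\tilde w_j-\sum\tilde v_j\tilde w_j\Big).\quad■$$

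**Theorem 2.4.** *Let $z$ have distinct nodes and let $\Omega$ be admissible for $z$. In the norm $\|\cdot\|_\Omega$, the operator (1.4) satisfies the gamma condition at $z$ with $\gamma=1$.*

*Consequently, let $W=W(p,z)$, and suppose that for some $\beta\le3-2\sqrt2$*

$$(2.4)\quad \Big|\frac{p(x)}{q_z(x)}-1\Big|\le\beta,\qquad\sum_j\Big|\frac{W_j}{x-z_j}\Big|^2\le\beta^2\qquad(x\in\Omega).$$

*Then method (1.6) started at $z$ is well defined and converges to a vector $\xi$ with $q_\xi=p$. The estimates (1.3) hold in the norm $\|\cdot\|_\Omega$.*

**Proof.** Put $H(e)=F'(z)^{-1}F(z+e)$. We have

$$q_{z+e}(x)=q_z(x)\Pi(e^x),\qquad q_{z+e}(z_i)=-e_i\,q_z'(z_i)\Pi(e^{(i)}).$$

So (1.5) gives two descriptions of $H$:

$$(2.5)\quad \sum_j\frac{H_j(e)}{x-z_j}=\frac{p(x)}{q_z(x)}-\Pi(e^x),$$

$$(2.6)\quad H_i(e)=W_i+e_i\,\Pi(e^{(i)}).$$

Let $\|e\|_\Omega=t<1$, $\|v\|_\Omega\le1$, $\|w\|_\Omega\le1$ and $h=H''(e)(v,w)$. Fix $x\in\Omega$. Differentiating (2.5) twice and using (2.3), we obtain

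$$\Big|\sum_j\frac{h_j}{x-z_j}\Big|=|\Pi''(e^x)(v^x,w^x)|\le\frac2{(1-t)^3}.$$

By Lemma 2.2, the bounds (2.3) also apply to $e^{(i)},v^{(i)},w^{(i)}$. Differentiating (2.6) twice therefore gives

$$|h_i|\le\frac{|v_i|+|w_i|}{(1-t)^2}+\frac{2|e_i|}{(1-t)^3}.$$

Divide by $|x-z_i|$ and apply Minkowski's inequality:

$$\Big(\sum_i\Big|\frac{h_i}{x-z_i}\Big|^2\Big)^{1/2}\le\frac2{(1-t)^2}+\frac{2t}{(1-t)^3}=\frac2{(1-t)^3}.$$

Hence $\|h\|_\Omega\le2/(1-t)^3$, which is (1.2) with $\gamma=1$. By (2.5) at $e=0$, condition (2.4) says that $\|W\|_\Omega\le\beta$. Theorem 1.2 now applies. ■

The first condition in (2.4) is a quantitative form of the hypothesis of Rouché's theorem. To obtain a finite test, we take

$$\Omega_z=\{x:\ |x-z_j|\ge d_j/4\text{ for all }j\},\qquad\|e\|_z=\|e\|_{\Omega_z}.$$

Since $d_i,d_j\le|z_i-z_j|$ for $i\ne j$,

$$(2.7)\quad \{x:\ d_i/4\le|x-z_i|\le3d_i/4\}\subset\Omega_z .$$

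In particular $\Omega_z$ is admissible, and $|e_i|\le d_i\|e\|_z/4$.

**Lemma 2.5.** *For all $e\in\mathbf C^n$,*

$$(2.8)\quad |e|_z\le\|e\|_z\le\tfrac32S(e)+7Q(e)\le9|e|_z .$$

**Proof.** Only the middle inequality needs proof. Write $S=S(e)$ and $Q=Q(e)$. Looking at the node nearest to $z_i$, we see that $|e_i|\le Qd_i$.

The functions $|\sum e_j/(x-z_j)|$ and $\sum|e_j/(x-z_j)|^2$ are subharmonic off the nodes and vanish at infinity. So each attains its maximum over $\Omega_z$ on some circle $|x-z_i|=d_i/4$. On that circle $|x-z_j|\ge\frac34|z_i-z_j|$ for $j\ne i$. The second function is therefore at most $(16+\frac{16}9)Q^2\le(7Q)^2$.

Let $M$ be the maximum of the first function, attained at $x$ with $|x-z_i|=d_i/4$. The function $\phi(y)=\sum_{j\ne i}e_j/(y-z_j)$ is holomorphic for $|y-z_i|\le3d_i/4$. By (2.7) and the maximum principle, it is bounded there by $M+4Q/3$. The Schwarz–Pick lemma gives $|\phi(x)|\le|\phi(z_i)|+\frac13(M+4Q/3)$. Hence

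$$M\le4Q+S+\tfrac13\big(M+\tfrac43Q\big),$$

that is, $M\le\frac32S+\frac{20}3Q$. ■

**Corollary 2.6.** *Suppose (1.8) holds, that is, $|W(p,z)|_z\le1/50$. Then $p$ has simple roots $\xi_1,\dots,\xi_n$, method (1.6) started at $z$ is well defined, and*

$$(2.9)\quad |z^{(k)}_j-\xi_j|\le\Big(\frac45\Big)^{2^k-1}\frac{d_j}{14}\qquad(k\ge0).$$

**Proof.** By (2.8), Theorem 2.4 applies with $\Omega=\Omega_z$ and $\beta=0.17$. Then $\lambda<0.8$ and $s^*<0.27$, which gives (2.9). The case $k=0$ shows that the $\xi_j$ are distinct. ■

The test takes $O(n^2)$ operations, like one step of (1.6). We next examine how far it can be improved.

**Proposition 2.7.** *Suppose the operator (1.4) satisfies the gamma condition at $z$ with constant $\gamma$, in some norm $\|\cdot\|$ of the complex space $\mathbf C^n$. Then $S(e)\le48\gamma\|e\|$ for all $e$. If $z$ and $e$ are real, then also $Q(e)\le48\gamma\|e\|$. In particular, for real $p$ and $z$,*

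$$\|W(p,z)\|_z\le432\,\gamma\|W(p,z)\|.$$

**Proof.** Rescale so that $\gamma=1$. Integrating (1.2) twice gives $\|H(e)-H(0)\|\le t/(1-t)$ for $\|e\|\le t<1$.

Fix $i$. Choose $v$ with $\|v\|=1$ for which $c=|v_i|$ is largest. If $\|e\|\le1/4$ and $|\zeta|=1/2$, then $\|e+\zeta v\|\le3/4$ and $|e_i+\zeta v_i|\ge c/4$. By (2.6),

$$|\Pi((e+\zeta v)^{(i)})|\le\frac{3c}{c/4}=12 .$$

By the maximum principle this also holds at $\zeta=0$.

Thus, for $\|e\|=1$ and $u=e^{(i)}$, we have $|\Pi(\zeta u)|\le12$ whenever $|\zeta|\le1/4$. Cauchy's estimate gives $|\sum u_j|\le48$. If $u$ is real, take $\zeta$ purely imaginary of modulus $1/4$. Then $\prod(1+u_j^2/16)\le144$, so $\sum u_j^2\le48^2$. The last assertion follows from (2.8). ■

**Proposition 2.8.** *Let $\varepsilon>0$ and $m>2$. For each of the conditions*

- (i) $S(W)\le\varepsilon$, *and* $\sum_{j\ne i}|W_j/(z_i-z_j)|^m\le\varepsilon^m$ *for all* $i$;
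- (ii) $Q(W)\le\varepsilon$,

*there are $p$ and $z$ satisfying it for which $z^{(2)}$ has two equal coordinates. The third step of (1.6) is then undefined.*

**Proof.** Any vector $W$ is the correction of the polynomial $p=q_z(1+\sum W_j/(x-z_j))$. Take

$$z=(1,-1,4A,\dots,4^NA),\qquad W=(\eta,-\eta,4A\kappa_1,\dots,4^NA\kappa_N),$$

with $N$ large and even, $A>0$ and $|\eta|<1/2$. For (i), let $\kappa_j=(-1)^j\kappa$, where $\kappa=N^{-\nu}$ and $1/m<\nu<1/2$. For (ii), let $\kappa_j=\kappa=N^{-2/3}$. Put

$$\mu_0=1-\sum\kappa_j,\qquad\mu_1=\prod(1-\kappa_j)^{-1}.$$

In both cases $|\mu_0\mu_1|\to\infty$ as $N\to\infty$.

The first two coordinates of $z^{(1)}$ are $\pm h$, where $h=1-\eta$. Fix $N$ and let $A\to\infty$. Then

$$\frac{p(x)}{q_{z^{(1)}}(x)}\to\mu_1\frac{\mu_0(x^2-1)+2\eta}{x^2-h^2}.$$

The residues at $\pm h$ are the next corrections. So, uniformly in $\eta$,

$$h\,\big(z^{(2)}_1-z^{(2)}_2\big)\to2(1-\eta)^2-\mu_1\big(\mu_0(\eta^2-2\eta)+2\eta\big).$$

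The two zeros of this quadratic in $\eta$ have product $2/(2-\mu_0\mu_1)$. One of them therefore tends to $0$ as $N\to\infty$. By Hurwitz's theorem, for large $A$ there is a nearby $\eta$ with $z_1^{(2)}=z_2^{(2)}$.

It remains to check the conditions. At the nodes $\pm1$, the terms $W_j/(z_i-z_j)$ are $-\eta/2$ and $-\kappa_j+o(1)$ as $A\to\infty$. At the node $4^lA$, the first two terms are $o(1)$. The node $4^jA$ contributes $O(\kappa4^{-|j-l|})$ if $j<l$, and $-\kappa_j+O(\kappa4^{-|j-l|})$ if $j>l$.

Hence, for large $A$, in case (i) we have $S(W)=O(\kappa+|\eta|)$, and the $\ell^m$ norms are $O(N^{1/m}\kappa+|\eta|)$. In case (ii), $Q(W)=O(N^{1/2}\kappa+|\eta|)$. All these bounds tend to $0$ as $N\to\infty$. ■

**Example 2.9.** Let $g(x)=x^n-1$, let $\omega$ be the vector of its roots, and let $p=g+r$ with $\deg r<n$. At $z=\omega$ we have $|W_j|\le\|r\|_\infty/n$ and $\sum_{j\ne i}|\omega_i-\omega_j|^{-2}=(n^2-1)/12$. The sum $\sum_{j\ne i}W_j/(\omega_i-\omega_j)$ is the constant Laurent coefficient of $r/g$ at $\omega_i$, namely

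$$\frac{r'(\omega_i)}{g'(\omega_i)}-\frac{r(\omega_i)g''(\omega_i)}{2g'(\omega_i)^2}.$$

Using Bernstein's inequality $\|r'\|_\infty\le n\|r\|_\infty$, we obtain

$$(2.10)\quad S(W)\le\tfrac32\|r\|_\infty,\qquad Q(W)\le\|r\|_\infty/\sqrt{12}.$$

By (2.8), $\|W\|_\omega\le4.28\|r\|_\infty$. So, in every degree, (1.6) converges quadratically from the roots of unity whenever $\|p-g\|_\infty\le1/25$. For $r=1/25$ the sum in (1.7) is at least $n/(50\pi)$.

## 3. Local Convergence of the Durand–Kerner Method

In this section $p=q_\xi$ has simple roots, and all norms are based at $\xi$.

**Theorem 3.1.** *Let $\Omega$ be admissible for $\xi$, and let $t=\|z-\xi\|_\Omega<(5-\sqrt{17})/4$. Then method (1.6) started at $z$ is well defined and converges to $\xi$, with*

$$(3.1)\quad \|z^{(k)}-\xi\|_\Omega\le\Big(\frac t{1-4t+2t^2}\Big)^{2^k-1}t .$$

*The hypothesis holds with $\Omega=\Omega_\xi$ if $|z-\xi|_\xi\le1/50$.*

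**Proof.** Theorem 2.4 gives (1.2) at $\xi$ with $\gamma=1$, and we follow the standard argument [19]. Integration gives

$$(3.2)\quad \|F'(\xi)^{-1}F'(z)-I\|\le(1-t)^{-2}-1<1 .$$

Hence $\|F'(z)^{-1}F'(\xi)\|\le(1-t)^2/(1-4t+2t^2)$. With $e=z-\xi$,

$$z^{(1)}-\xi=F'(z)^{-1}\int_0^1\sigma F''(\xi+\sigma e)(e,e)\,d\sigma,\qquad\int_0^1\frac{2\sigma t^2\,d\sigma}{(1-\sigma t)^3}=\frac{t^2}{(1-t)^2}.$$

So $\|z^{(1)}-\xi\|_\Omega\le t^2/(1-4t+2t^2)$. The ratio $t/(1-4t+2t^2)$ is less than $1$, and (3.1) follows by induction. The last assertion follows from (2.8). ■

**Corollary 3.2.** *Let $d=\min_{i\ne j}|\xi_i-\xi_j|$. Let $e_1,\dots,e_n$ be independent complex random variables with mean zero and $|e_j|\le d/(600\log n)$. With probability at least $1-4n^{-3}$, method (1.6) started at $\xi+e$ converges quadratically to $\xi$.*

**Proof.** Suppose the $k$-th nearest neighbor of $\xi_i$ is at distance $\rho$. Then $k+1$ disjoint discs of radius $d/2$ lie in a disc of radius $3\rho/2$, so $d^2/\rho^2\le9/(k+1)$. Hence $\sum_{j\ne i}d^2/|\xi_i-\xi_j|^2\le9\log n$.

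The terms $e_j/(\xi_i-\xi_j)$ are thus bounded by constants whose squares sum to at most $1/(40000\log n)$. In particular $Q(e)\le1/50$. Hoeffding's inequality, applied to real and imaginary parts, shows that their sum exceeds $1/50$ in modulus with probability at most $4n^{-4}$. Sum over $i$ and use Theorem 3.1. ■

## 4. Global Convergence by Continuation

Now let $p$ be any polynomial of degree at most $n$. We scale it so that $\|p\|_\infty=1$ and its coefficient $a$ of $x^n$ is nonnegative. Then $a\le1$. Put

$$g(x)=x^n-1,\qquad r=p-ag,\qquad E(z)=F'(z)^{-1}r .$$

Choose $\theta$ uniformly at random in $[-\pi/2,\pi/2]$, and define the monic polynomials

$$(4.1)\quad p_\sigma=\frac{p+\sigma e^{\mathrm i\theta}g}{a+\sigma e^{\mathrm i\theta}}=g+t(\sigma)r,\qquad t(\sigma)=\frac1{a+\sigma e^{\mathrm i\theta}}.$$

Fix a final value $\sigma_{\rm end}\in[0,1]$, positive if $a=0$. The *continuation method* starts with $\sigma=1800$ and $z=\omega$, the roots of unity. It repeats the following until $\sigma=\sigma_{\rm end}$.

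1. Find the smallest $\sigma'\in[\sigma_{\rm end},\sigma]$ such that

$$(4.2)\quad |t(\sigma')-t(\sigma)|\;|E(z)|_z\le\frac1{400}.$$

2. Replace $z$ by $z-W(p_{\sigma'},z)$, and $\sigma$ by $\sigma'$.

Since $\cos\theta\ge0$, the quantity $|t(\sigma')-t(\sigma)|=(\sigma-\sigma')|t(\sigma')t(\sigma)|$ decreases as $\sigma'$ increases to $\sigma$. So $\sigma'$ is found from a quadratic equation. Each round contains exactly one Durand–Kerner step.

The analysis needs three lemmas. The first compares the norms at nearby vectors.

**Lemma 4.1.** *If $\|y-z\|_z\le t\le1/2$, then $y$ has distinct nodes, and $|e|_y\le\|e\|_z/(1-t)$ for all $e$.*

**Proof.** Let $d_j$ refer to $z$. We have $|y_j-z_j|\le d_j/8$. By (2.7), the circle $|x-y_i|=d_i/2$ lies in $\Omega_z$. Its closed disc lies within distance $5d_i/8$ of $z_i$, while $|y_j-z_i|\ge7d_i/8$ for $j\ne i$. So $\Omega_z$ is admissible for $y$.

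For $x\in\Omega_z$ we have $e_j/(x-y_j)=(e^x)_j/(1-u_j)$, where $u=(y-z)^x$. Now apply (2.2), and then Lemma 2.2 at $y$. ■

In what follows, $dA$ denotes area measure.

**Lemma 4.2.** *If $T$ is a polynomial of degree at most $n$ with $T(0)=1$, then*

$$\int_{|T(w)|\le1/2}\frac{dA(w)}{|w|^2}\le C\log n .$$

**Proof.** Write $T(w)=\prod_k(1-w/w_k)$ with $|w_1|\le|w_2|\le\cdots$, and put $N(\rho)=\sum_k\rho/(\rho+|w_k|)$. Let $\chi(v)=-\log|1-v|$ for $|1-v|<1/2$, and $\chi(v)=0$ otherwise. Treating the ranges $|v|\le1/2$, $1/2<|v|<4$ and $|v|\ge4$ separately, one checks that

$$-\log|1-v|+\frac{|v|}{1+|v|}\le\frac{11|v|}{(1+|v|)^2}+\chi(v).$$

Sum this over $v=w/w_k$. Where $|T(w)|\le1/2$, it gives

$$1\le\frac{11|w|N'(|w|)+\sum_k\chi(w/w_k)}{\log2+N(|w|)}.$$

Integrate the right side over the plane against $dA/|w|^2$. The first term contributes at most $22\pi\log(1+n/\log2)$. If $\chi(w/w_k)\ne0$, then $|w|>|w_k|/2$, so $N(|w|)\ge k/3$. The remaining terms therefore contribute at most

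$$\sum_{k\le n}\frac3k\int\frac{\chi(v)}{|v|^2}\,dA(v)=O(\log n).\quad■$$

Let $V$ be the set of $\tau\in\mathbf C$ for which $p+\tau g$ has degree less than $n$ or has a multiple root. It consists of $-a$ and the zeros of the discriminant of $p+\tau g$. This discriminant is a polynomial in $\tau$ of degree $2n-2$, whose leading coefficient is the discriminant of $g$. So $V$ has fewer than $2n$ points.

**Lemma 4.3.** *Let $\delta=\operatorname{dist}(\tau_0,V)>0$, and let $\xi(\tau)$ be a holomorphic root vector of $p+\tau g$ on the disc $D=\{|\tau-\tau_0|<\delta\}$. Then*

$$(4.3)\quad |\xi'(\tau_0)|_{\xi(\tau_0)}\le\frac{C\sqrt{\log n}}\delta .$$

**Proof.** The normalization of $p$ plays no role here. Both sides of (4.3) vary continuously when a small constant is added to $p$. We may thus assume that $p$ and $g$ have no common zero.

Put $P=p+\tau_0g$ and $R=P/g$. Then $R(\xi_j(\tau))=\tau_0-\tau$. Hence each $\xi_j$ is univalent on $D$, and the domains $U_j=\xi_j(D)$ are pairwise disjoint and contain no zero of $g$. From now on $\xi_j,\xi_j',\xi_j''$ denote values at $\tau_0$, and $\rho_j=\delta|\xi_j'|$. The theorems of Bieberbach and Koebe [9] give

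$$(4.4)\quad \Big|\frac{\xi_j''}{2\xi_j'}\Big|\le\frac2\delta,\qquad\{|x-\xi_j|<\kappa\rho_j/4\}\subset U_j\cap\{|R|<\kappa\delta\}\quad(0<\kappa\le1).$$

*The bound for $S$.* Differentiating $p+\tau g=(a+\tau)q_{\xi(\tau)}$ logarithmically in $\tau$, we find

$$\sum_j\frac{\xi_j'}{x-\xi_j}=\frac1{a+\tau_0}-\frac1{R(x)}.$$

At $x=\xi_i(\tau)$ we have $-1/R(x)=1/(\tau-\tau_0)$. Comparing constant Laurent coefficients at $\xi_i$ gives

$$\sum_{j\ne i}\frac{\xi_j'}{\xi_i-\xi_j}=\frac1{a+\tau_0}+\frac{\xi_i''}{2\xi_i'}.$$

Since $-a\in V$, it follows that $S(\xi')\le3/\delta$.

*The bound for $Q$.* Fix $i$ and put $\kappa=1/50$. Let $B$ be the union of the disjoint discs $\{|x-\xi_j|<\kappa\rho_j/4\}$, $j\ne i$. As $\xi_i\notin U_j$, we have $\rho_j\le4|\xi_i-\xi_j|$. So $|x-\xi_i|\le2|\xi_j-\xi_i|$ on the $j$-th disc, and

$$(4.5)\quad \sum_{j\ne i}\frac{\rho_j^2}{|\xi_i-\xi_j|^2}\le C\int_B\frac{dA(x)}{|x-\xi_i|^2}.$$

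On $B$ we have $|R|<\kappa\delta$. Put $\ell=1+|\xi_i|$ and split the integral into three parts.

The part where $\ell/n^2\le|x-\xi_i|\le2\ell$ is at most $2\pi\log(2n^2)$.

Next let $x\in B$ and $|x-\xi_i|>2\ell$. Then $|x|>|x-\xi_i|/2>1$, and $|g(x)|\le2|x|^n$. The polynomial $T(w)=w^nP(1/w)/(a+\tau_0)$ has $T(0)=1$ and $|T(1/x)|\le2\kappa$. The measure $dA/|x|^2$ is invariant under inversion. By Lemma 4.2, this part is $O(\log n)$.

Finally let $x\in B$ and $|x-\xi_i|<\ell/n^2$. Let $\zeta$ be a zero of $g$ nearest to $\xi_i$. Every other zero $\zeta'$ satisfies $|\xi_i-\zeta'|\ge\sin(\pi/n)\ge2/n$. Hence $\ell\le2+|\xi_i-\zeta'|\le(n+1)|\xi_i-\zeta'|$, and

$$\Big|\frac{g(x)}{g(\xi_i)}\Big|\le\Big(1+\frac{n+1}{n^2}\Big)^{n-1}\Big(1+\frac{|x-\xi_i|}{|\zeta-\xi_i|}\Big)\le3\Big(1+\frac{|x-\xi_i|}{|\zeta-\xi_i|}\Big).$$

The polynomial $T(w)=P(\xi_i+w)/(wP'(\xi_i))$ has $T(0)=1$. Also $P'(\xi_i)\xi_i'=-g(\xi_i)$. Neither $x$ nor $\zeta$ lies in $U_i$, so (4.4) gives

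$$|T(x-\xi_i)|\le3\kappa\rho_i\Big(\frac1{|x-\xi_i|}+\frac1{|\zeta-\xi_i|}\Big)\le24\kappa<\frac12 .$$

By Lemma 4.2, this part is also $O(\log n)$. Thus (4.5) yields $\delta^2Q(\xi')^2\le C\log n$. ■

**Theorem 4.4.** *Let $p$ be normalized as above, let $0<\varepsilon\le1$, and put $L=\log(2/\varepsilon)$. Assume exact arithmetic.*

- (i) *With $\sigma_{\rm end}=\varepsilon/4$, the continuation method is well defined and terminates almost surely. After $O(\log(n+L))$ further steps (1.6) for $p_{\sigma_{\rm end}}$, the current vector $z$ satisfies*

$$\Big\|p-(a+\sigma_{\rm end}e^{\mathrm i\theta})\prod_j(x-z_j)\Big\|_\infty\le\varepsilon .$$

- (ii) *Suppose that every polynomial $\tilde p$ of degree at most $n$ with $\|\tilde p-p\|_\infty<\varepsilon$ has $n$ simple roots. With $\sigma_{\rm end}=0$, the method is well defined and terminates almost surely, at a vector from which (1.6) converges quadratically to the roots of $p$.*

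*In both cases the expected number of Durand–Kerner steps taken to reach the stated vector is at most*

$$(4.6)\quad C\,\big(L+\sqrt{nL}\big)\sqrt{\log n}.$$

**Proof.** We first show by induction that the current pair $(\sigma,z)$ always satisfies

$$(4.7)\quad |W(p_\sigma,z)|_z\le1/400 .$$

At the start this follows from (2.10), since $\|r\|_\infty\le3$ and $|t(1800)|\le1/1800$.

Assume (4.7), and let $\sigma''\in[\sigma',\sigma]$. We have

$$W(p_{\sigma''},z)=W(p_\sigma,z)+(t(\sigma'')-t(\sigma))E(z).$$

By (4.2) and (2.8),

$$(4.8)\quad \|W(p_{\sigma''},z)\|_z\le\beta:=0.045 .$$

Let $y=z-W(p_{\sigma'},z)$. Theorem 2.4 gives

$$\|W(p_{\sigma'},y)\|_z\le s_2-s_1=\frac{\beta^2(1-\beta)}{1-4\beta+2\beta^2}.$$

By Lemma 4.1, $|W(p_{\sigma'},y)|_y\le\beta^2/(1-4\beta+2\beta^2)<1/400$. This completes the induction.

Next we bound the number of rounds by an integral. By (4.8) and Theorem 2.4, $p_{\sigma''}$ has a root vector $\xi$ with $\|\xi-z\|_z\le s^*<1/20$. Lemmas 4.1 and 2.5 give $\|z-\xi\|_\xi\le9/19<1/2$. Applying them again, with $z$ and $\xi$ exchanged, we get

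$$\|e\|_z\le9|e|_z\le18\|e\|_\xi\le162|e|_\xi\qquad(e\in\mathbf C^n).$$

Moreover $E(z)=F'(z)^{-1}F'(\xi)E(\xi)$. As in (3.2), the operator $F'(z)^{-1}F'(\xi)$ has norm at most $(20/19)^2$ with respect to $\|\cdot\|_z$. Hence

$$(4.9)\quad |E(z)|_z\le180\,|E(\xi)|_\xi .$$

Differentiating $q_\xi=g+t(\sigma)r$ gives $d\xi/d\sigma=-t'(\sigma)E(\xi)$. In every round that does not reach $\sigma_{\rm end}$, equality holds in (4.2). For such a round, (4.9) and Lemma 4.3 yield

$$\frac1{400}\le\int_{\sigma'}^{\sigma}|t'(s)|\,|E(z)|_z\,ds\le C\sqrt{\log n}\int_{\sigma'}^\sigma\frac{ds}{\operatorname{dist}(se^{\mathrm i\theta},V)}.$$

The number of rounds is therefore at most

$$(4.10)\quad 1+C\sqrt{\log n}\int_{\sigma_{\rm end}}^{1800}\frac{ds}{\operatorname{dist}(se^{\mathrm i\theta},V)}.$$

We now average over $\theta$, beginning with the range $s\ge\varepsilon/4$. Put $\tau=se^{\mathrm i\theta}$ and $\Lambda=\log(7200/\varepsilon)$. The point $w=\log s+\mathrm i\theta$ ranges over a rectangle $K$ of area $\pi\Lambda$. Let $V'$ consist of the principal logarithms of the nonzero points of $V$. If $v\in V$ and $|v-\tau|<s/2$, then $|\log v-w|\le2|v-\tau|/s$. So

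$$\frac s{\operatorname{dist}(\tau,V)}\le2+\frac2{\operatorname{dist}(w,V')}.$$

The set where $\operatorname{dist}(w,V')<1/u$ has area at most $2n\pi/u^2$. Hence

$$\int_K\frac{dA(w)}{\operatorname{dist}(w,V')}\le\int_0^\infty\min\Big\{\pi\Lambda,\frac{2n\pi}{u^2}\Big\}\,du=2\pi\sqrt{2n\Lambda}.$$

Thus the part of the integral in (4.10) with $s\ge\varepsilon/4$ has expectation at most $2\Lambda+4\sqrt{2n\Lambda}$. Note that $\Lambda=O(L)$.

In case (ii), $V$ does not meet the disc $|\tau|<\varepsilon/2$, because $\|g\|_\infty=2$. So the range $s<\varepsilon/4$ adds at most $1$ to the integral. In both cases the expected number of rounds satisfies (4.6), and the method terminates almost surely. Assertion (ii) now follows from (4.7) and Corollary 2.6.

It remains to count the final steps in (i). Put $\tau=\sigma_{\rm end}e^{\mathrm i\theta}$ and $P=p+\tau g=(a+\tau)q_\xi$. Then $\|P-p\|_\infty\le\varepsilon/2$ and $|a+\tau|\ge\varepsilon/4$. Jensen's formula gives

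$$|a+\tau|\prod_j\max\{1,|\xi_j|\}\le\|P\|_\infty\le2 .$$

So $|\xi_j|\le8/\varepsilon$. Corollary 2.6 applies by (4.7). Its case $k=0$ gives $d_j\le16/\varepsilon+d_j/7$. After $k$ further steps, every coordinate therefore has error at most $\eta_k=2\varepsilon^{-1}(4/5)^{2^k-1}$. Consequently

$$\|P-(a+\tau)q_{z^{(k)}}\|_\infty\le|a+\tau|\prod_j(1+|\xi_j|)\,\big((1+\eta_k)^n-1\big)\le2^{n+1}\big((1+\eta_k)^n-1\big).$$

This is at most $\varepsilon/2$ once $2^k\ge C(n+L)$. These steps are absorbed by (4.6). ■

The factor $\sqrt n$ in (4.6) is needed for this method, even at fixed $\varepsilon$.

**Example 4.5.** Let $k$ be large, $n=2k^2$, and $p(x)=x^{k^2}(x+x^k)/2$. Here $a=0$. With $x=e^{\mathrm i\varphi}$,

$$\frac pg=\frac{b(\varphi)}{2\mathrm i\sin k^2\varphi},\qquad b(\varphi)=\frac{e^{\mathrm i\varphi}+e^{\mathrm ik\varphi}}2 .$$

Put $\varphi_l=(\pi/2+2\pi l)/k^2$ for integers $l$, and suppose $|b(\varphi_l)|\ge1/4$. On the circle $|\varphi-\varphi_l|=5/k^3$ we have $|b'\sin k^2\varphi|<|k^2b\cos k^2\varphi|$. By Rouché's theorem, $p/g$ has a critical point inside this circle. So $V$ contains a point $-b(\varphi_l)/(2\mathrm i)+O(k^{-2})$.

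The pairs $(\varphi_l,k\varphi_l)$ are $O(1/k)$-dense in the torus, and averages of two unimodular numbers fill the closed unit disc. Hence every $\tau$ with $1/4\le|\tau|\le1/2$ lies within $O(1/k)$ of $V$.

By (4.2), (4.7) and Corollary 2.6, the polynomial $g+tr$ has simple roots for every complex $t$ with $|t-t(\sigma)|\le|t(\sigma')-t(\sigma)|$. Since $t=1/\tau$, one round covers a length only $O(1/k)$ of the segment of the path where $2\le|t|\le4$. For every $\theta$ and every $\varepsilon\le1$, the method of Theorem 4.4(i) therefore needs at least a constant multiple of $\sqrt n$ rounds.

**Remark 4.6.** Theorem 4.4 counts Durand–Kerner steps in exact arithmetic. It does not improve on the nearly optimal operation counts of root-finders of other types [7], and we have not optimized its constant. We do not know whether the factor $\sqrt{\log n}$ in (4.6) is necessary.

## References

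[1] Argyros, I. K., Convergence of Newton's method under the gamma condition, *Proyecciones* **25**, 3, pp. 293–306, (2006).

[2] Batra, P., Improvement of a convergence condition for Durand–Kerner iteration, *J. Comput. Appl. Math.* **96**, pp. 117–125, (1998).

[3] Dochev, K., Modified Newton method for the simultaneous approximate calculation of all roots of a given algebraic equation (in Bulgarian), *Fiz.-Mat. Spis. Bulg. Akad. Nauk* **5**, pp. 136–139, (1962).

[4] Kerner, I. O., Ein Gesamtschrittverfahren zur Berechnung der Nullstellen von Polynomen, *Numer. Math.* **8**, pp. 290–294, (1966).

[5] Kim, M.-H. and Sutherland, S., Polynomial root-finding algorithms and branched covers, *SIAM J. Comput.* **23**, pp. 415–436, (1994).

[6] Morgan, A. and Sommese, A., A homotopy for solving general polynomial systems that respects $m$-homogeneous structures, *Appl. Math. Comput.* **24**, pp. 101–113, (1987).

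[7] Pan, V. Y., Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding, *J. Symbolic Comput.* **33**, pp. 701–733, (2002).

[8] Petković, M., *Point Estimation of Root Finding Methods*, Lecture Notes in Math. 1933, Springer, Berlin, (2008).

[9] Pommerenke, Ch., *Univalent Functions*, Vandenhoeck & Ruprecht, Göttingen, (1975).

[10] Proinov, P. D., A new semilocal convergence theorem for the Weierstrass method from data at one point, *C. R. Acad. Bulg. Sci.* **59**, pp. 131–136, (2006); arXiv:0709.1059.

[11] Proinov, P. D., General convergence theorems for iterative processes and applications to the Weierstrass root-finding method, *J. Complexity* **33**, pp. 118–144, (2016).

[12] Reinke, B., Schleicher, D. and Stoll, M., The Weierstrass root finder is not generally convergent, arXiv:2004.04777, (2020).

[13] Ruatta, O., A multivariate Weierstrass iterative rootfinder, in *Proceedings of ISSAC 2001*, ACM, New York, (2001).

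[14] Smale, S., The fundamental theorem of algebra and complexity theory, *Bull. Amer. Math. Soc.* **4**, pp. 1–36, (1981).

[15] Smale, S., Newton's method estimates from data at one point, in *The Merging of Disciplines* (eds. Ewing, R. et al.), Springer, New York, (1986).

[16] Wang, D. and Zhao, F., The theory of Smale's point estimation and its applications, *J. Comput. Appl. Math.* **60**, pp. 253–269, (1995).

[17] Wang, X. H., Convergence of the iteration of Halley family in weak conditions, *Chinese Science Bulletin* **42**, pp. 552–555, (1997).

[18] Wang, X. H., Convergence of Newton's method and inverse function theorem in Banach space, *Math. Comp.* **68**, pp. 169–186, (1999).

[19] Wang, X. H., Convergence of Newton's method and uniqueness of the solution of equations in Banach space, *IMA J. Numer. Anal.* **20**, pp. 123–134, (2000).

[20] Wang, X. H. and Han, D. F., On dominating sequence method in the point estimate and Smale theorem, *Sci. Sinica Ser. A* **33**, pp. 135–144, (1990).
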